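\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\sP}{\#\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}

\title{Smooth Function Norms of ReLU Networks Are as Hard as Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every function norm of a ReLU network is $\NP$-hard to compute. Rannen Triki, Berman and Blaschko proved this at depth four, and it is now known at depth three. The supremum norm can be computed with an $\NP$ oracle, so an obstruction beyond $\cP\ne\NP$ must use some property of the norm. We show that smoothness suffices. A Hilbert norm, or more generally a norm that is uniformly smooth of power type, that is computable in polynomial time on ReLU networks exists if and only if $\FP=\sP$. The norm need not have an integral representation or any symmetry. If it is also invariant under permutations of the inputs, and its values have polynomially bounded logarithms, then it is $\sP$-hard at depth three, and this depth is optimal. Finally, every rearrangement-invariant norm on the cube, other than a multiple of the supremum norm, is $\sP$-hard for networks with one hidden layer of two neurons. This number of neurons is optimal.
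\end{abstract}

\section{Introduction}

Kernel methods and splines regularize a predictor by penalizing its norm in a Hilbert space. Such a penalty depends only on the function, is differentiable, and can be evaluated from the parameters. One would like a penalty with the same three properties for networks with rectified linear unit (ReLU) activations.

Rannen Triki, Berman and Blaschko \cite{RBB} identified an obstruction: at depth at least four, every function norm is $\NP$-hard to compute. Their proof uses only the fact that a norm detects the zero function, so each advance on the zero test improves their result. Positivity of a network of depth two is $\NP$-hard \cite{FGS}, and one more neuron makes the zero test hard at depth three (see \cite{FGHS,GGM}). Related lower bounds are known in terms of the input dimension \cite{FGHS} and for narrow networks with one input \cite{BCCW}. The zero test belongs to $\mathsf{coNP}$, however, so this argument cannot establish hardness for counting.

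Counting hardness is known for particular integrals. In computable analysis, Friedman \cite{Fri} showed that maximization corresponds to the question $\cP=\NP$ and integration to the question $\FP=\sP$. Dyer and Frieze \cite{DF} proved that the volume of a cube cut by a halfspace is $\sP$-hard. For networks, Feischl, Gr\"a\ss le and Zehetgruber \cite{FGZ} relate quadrature to model counting. Myrisiotis \cite{Myr} proves counting hardness of the squared $L_2$ risk, both for a single uniform input and for Gaussian inputs. These reductions use a formula for the quantity being computed. They leave open whether some other Hilbert norm, designed for the purpose, could be as easy as the supremum norm.

In this work, we raise the lower bound of \cite{RBB} from $\NP$ to $\sP$ for classes of norms defined only by their geometry (Section~\ref{sec:norms}). Our main result is that a polynomial-time algorithm for any smooth norm implies $\FP=\sP$, and that symmetric smooth norms are $\sP$-hard at depth three (Section~\ref{sec:hard}). We then classify the rearrangement-invariant norms, smooth or not, on networks with two hidden neurons, where the zero test is easy (Section~\ref{sec:ri}). We know of no earlier counting lower bound for any of these classes as a whole.

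\section{Function norms and their computation}\label{sec:norms}

We consider feedforward networks with activation $\sigma(t)=\max(0,t)$, rational parameters, and one affine output. As in \cite{RBB}, the \emph{depth} is the number of hidden layers plus one. The \emph{size} is the length of the binary description. Let $\F_d$ be the vector space of continuous piecewise affine functions on $[0,1]^d$. A \emph{function norm} is a choice of a norm on each $\F_d$.

\begin{definition}[Norm computation]\label{def:comp}
Given a network realizing $f$ and an integer $k\geq1$ in unary, output a fraction $r$, with numerator and denominator in binary, such that $\bigl|r-\|f\|\bigr|\le 2^{-k}\|f\|$.
\end{definition}

An algorithm that returns $\|f\|$ or $\|f\|^2$ as an exact fraction solves this problem. Absolute error alone would not support a statement about all norms, including that of \cite{RBB}. For example, if $x_1,x_2,\dots$ is a standard enumeration of the dyadic points, the Hilbert norm $(\sum_j4^{-j}f(x_j)^2)^{1/2}$ is easy to approximate in absolute error.

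We say that a norm has \emph{polynomial range} if $2^{-\poly(s)}\le\|f\|\le2^{\poly(s)}$ for every nonzero $f$ realized by a network of size $s$. A norm without this property has no polynomial-time algorithm, because the answer is too long to write. For a norm with this property, absolute and relative error give polynomially equivalent problems. Hardness refers to deterministic polynomial-time Turing reductions, with oracle answers of polynomial length.

\begin{definition}[Smooth norm]\label{def:smooth}
A function norm is \emph{smooth} if there are $\alpha\in(0,1]$ and constants $1\le K_d\le2^{\poly(d)}$ such that
\begin{equation}\label{eq:smooth}
\|f+h\|+\|f-h\|\le 2+K_d\|h\|^{1+\alpha}
\qquad\text{for all } f,h\in\F_d \text{ with } \|f\|=1 .
\end{equation}
It is \emph{symmetric} if permuting the inputs of $f$ does not change $\|f\|$.
\end{definition}

Condition \eqref{eq:smooth} is uniform smoothness of power type. Every Hilbert norm satisfies it with $\alpha=K_d=1$, by the parallelogram law. For $1<q<\infty$, weighted $L_q$ norms satisfy it with $\alpha=\min(q,2)-1$ \cite[Section 1.e]{LT}. So do weighted Sobolev norms $W^{1,q}$, since these spaces embed isometrically in $L_q$ spaces.

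The following standard upper bounds show how far lower bounds can go.

\begin{lemma}\label{lem:upper}
The supremum norm and the $L_2$ norm have polynomial range. The first is computable in polynomial time with an $\NP$ oracle, and the second with a $\sP$ oracle.
\end{lemma}
\begin{proof}
See Supplementary Material, Section~\ref{app:upper}.
\end{proof}

Together with \cite{RBB}, this shows that a polynomial-time computable function norm exists if and only if $\cP=\NP$.

\section{Counting hardness of function norm computation}\label{sec:hard}

\begin{proposition}\label{prop:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some smooth function norm is computable in polynomial time on networks with one input.
\item[(b)] The $L_2$ norm is computable in polynomial time on all networks.
\item[(c)] $\FP=\sP$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:sym}
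Every smooth symmetric function norm that has polynomial range on networks of depth $3$ is $\sP$-hard on these networks. This holds with two oracle calls and at most two neurons in the second hidden layer. At depth $2$, some symmetric Hilbert norm is computable in polynomial time.
\end{proposition}

Both proofs use the derivative of the norm in place of an integral. The derivative is a linear functional, so one evaluation adds up the contributions of exponentially many bumps.

\begin{lemma}\label{lem:deriv}
Let the norm be smooth and let $0\ne g\in\F_d$. There is a unique linear functional $L_g$ with $L_g(g)=\|g\|$ and $|L_g(h)|\le\|h\|$ for all $h$. For $t>0$,
\begin{equation}\label{eq:deriv}
0\le\frac{\|g+th\|-\|g\|}{t}-L_g(h)\le K_d\,t^\alpha\,\frac{\|h\|^{1+\alpha}}{\|g\|^{\alpha}} .
\end{equation}
If the norm has polynomial range, then $L_g(h)$ can be computed from networks for $g$ and $h$, to absolute error $2^{-k}$, in polynomial time with two norm computations.
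\end{lemma}
\begin{proof}
Such a functional exists by the Hahn--Banach theorem, and it satisfies $\|g\pm th\|\ge\|g\|\pm tL_g(h)$. The plus sign gives the lower bound. The minus sign, combined with \eqref{eq:smooth} for $g/\|g\|$ and $th/\|g\|$, gives the upper bound. Letting $t\to0$ proves uniqueness. Under polynomial range, a power of two $t$ with polynomially many bits makes the right side at most $2^{-k-1}$. It then suffices to know $\|g+th\|$ and $\|g\|$ to absolute error $2^{-k-2}t$.
\end{proof}

\subsection{Arbitrary smooth norms}

For an arbitrary norm, the values of $L_g$ on the bumps are unknown, and they may vanish or have very different magnitudes. We first find a function $g$ for which exponentially many values are not too small. We then build the assumed norm algorithm into a network, which divides each of these bumps by its own value.

For $y\in\{0,1\}^N$, put $M=2^N$ and $j(y)=\sum_iy_i2^{N-i}$, and define
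\[
b_y(x)=\sigma\bigl(1-4\,|Mx-j(y)-\tfrac12|\bigr).
\]
These bumps have disjoint supports in $[0,1]$.

\begin{lemma}\label{lem:circuit}
Given a Boolean circuit that maps $y\in\{0,1\}^N$ to a signed binary fixed-point number $c(y)$, one can construct in polynomial time a network with one input realizing $\sum_yc(y)b_y$.
\end{lemma}

\begin{lemma}\label{lem:walsh}
For every smooth norm on $\F_1$ there is $\gamma>1$ such that, for all $N$ and all families $(u_y)_{y\in\{0,1\}^N}$ in $\F_1$,
\[
\E_a\Bigl\|\sum_y(-1)^{a\cdot y}u_y\Bigr\|^2\ \ge\ \gamma^N\,\E_y\|u_y\|^2 ,
\]
where the expectations are over uniform elements of $\{0,1\}^N$.
\end{lemma}

Both lemmas are proved in Section~\ref{app:constr}. The first uses standard digit extraction and the tent maps of Telgarsky \cite{Tel}, as do \cite{FGZ,Myr}. The second is a weak form of Bourgain's Hausdorff--Young inequality \cite{Bou}, for which we include an elementary proof. Its use is that the sign pattern has an $N$-bit description. The hashing in Step 3 below is the technique of Sipser \cite{Sip} and Stockmeyer \cite{Sto}.

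\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemma~\ref{lem:upper} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a), and let $\mathcal A$ be the algorithm. The norm then has polynomial range on networks with one input. For a circuit $\varphi$ with one output bit, $\mathcal A$ returns zero on $\sum_y\varphi(y)b_y$ exactly when $\varphi$ is unsatisfiable. By Lemma~\ref{lem:circuit}, $\cP=\NP$, and hence the whole polynomial hierarchy equals $\cP$.

Let $\varphi$ be a circuit with $n\geq1$ inputs. We compute its number $\#\varphi$ of satisfying assignments. Choose $N$ to be a fixed multiple of $n$, large enough that $\gamma^{N/2}\ge8(4^n+3)$.

\emph{Step 1: a function of large norm.}
Run $\mathcal A$ on $b_y$ with $k=2$ to obtain $r_y$. Let $\nu(y)$ be the power of two with $\nu(y)r_y\in(3/8,3/4]$. Then $u_y=\nu(y)b_y$ satisfies $1/4\le\|u_y\|\le1$. The map $\nu$ is computable in polynomial time, so Lemma~\ref{lem:circuit} constructs from any $a\in\{0,1\}^N$ a network for
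\[
g_a=\sum_y(-1)^{a\cdot y}u_y .
\]
Using $\cP=\NP$, find an $a$ that maximizes the output of $\mathcal A$ on this network with $k=2$. Set $g=g_a$ and $v_y=(-1)^{a\cdot y}u_y$. By Lemma~\ref{lem:walsh},
\[
\|g\|\ge\tfrac35\max_{a'}\|g_{a'}\|\ge\tfrac3{20}\gamma^{N/2}\ge4^n+3 .
\]

\emph{Step 2: many bumps are visible to the derivative.}
Put $w(y)=L_g(v_y)$. Then $|w(y)|\le1$ and $\sum_yw(y)=\|g\|$. Let $\eta=2^{-n}/(16M)$. Lemma~\ref{lem:deriv} gives a deterministic polynomial-time computable rational $\tilde w(y)$ with $|\tilde w(y)-w(y)|\le\eta$. Define
\[
S=\{y:\tilde w(y)\ge1/M\}.
\]
Outside $S$ we have $w(y)\le2/M$. Therefore $\|g\|\le|S|+2$, and so $|S|>4^n$.

\emph{Step 3: indexing bumps by assignments.}
Let $H:\mathbb F_2^N\to\mathbb F_2^n$ be a uniformly random affine map. Its values are uniform and pairwise independent. For fixed $z$, the number of $y\in S$ with $H(y)=z$ has mean $|S|2^{-n}$ and variance at most its mean. By Chebyshev's inequality, it vanishes with probability at most $2^n/|S|$. Since $4^n/|S|<1$, some $H$ satisfies $H(S)=\mathbb F_2^n$.

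This condition on $H$ is a $\Pi_2^p$ predicate, because membership in $S$ is decidable in polynomial time from $(1^n,a,y)$. The collapse of the hierarchy lets us find such an $H$ by prefix search. Let $T$ consist of the lexicographically first element of $S$ in each fiber of $H$. Then $H$ is a bijection from $T$ to $\{0,1\}^n$. Membership in $T$ is a $\mathsf{coNP}$ predicate of $(1^n,a,H,y)$, so it too is decidable in polynomial time.

\emph{Step 4: cancelling the weights.}
For $y\in T$, let $c(y)$ be $1/\tilde w(y)$ rounded down to a multiple of $\eta$. Then
\[
|c(y)w(y)-1|\le\eta\,|w(y)|+\frac{|w(y)-\tilde w(y)|}{\tilde w(y)}\le(1+M)\eta\le\frac{2^{-n}}8 .
\]
Consider
\[
h=\sum_{y\in T}\varphi(H(y))\,c(y)\,v_y .
\]
The coefficient of each $b_y$ in $h$ is a dyadic rational, computable in polynomial time from $(\varphi,a,H,y)$. Converting this computation into a circuit and applying Lemma~\ref{lem:circuit} gives a network for $h$. By linearity and the bijection of Step 3,
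\[
|L_g(h)-\#\varphi|\le\sum_{y\in T}|c(y)w(y)-1|\le\tfrac18 .
\]
We compute $L_g(h)$ to error $1/8$ by Lemma~\ref{lem:deriv} and round. The procedure nests a fixed number of polynomial-time algorithms, so it runs in polynomial time. Thus $\FP=\sP$.
\end{proof}

\subsection{Symmetric norms at depth three}

For a symmetric norm, the bumps can be placed so that the derivative gives all of them the same value.

\begin{lemma}\label{lem:three}
For each $n$ there are nonzero functions $B_y\in\F_{2n}$, indexed by $y\in\{-1,1\}^n$, with disjoint supports in the open cube and the following properties.
\begin{enumerate}
\item[(i)] Exchanging the inputs $x_{2i-1}$ and $x_{2i}$ turns $B_y$ into $B_{y'}$, where $y'$ is $y$ with its $i$th sign changed.
\item[(ii)] Given a CNF formula $\varphi$ on $n$ variables, one can construct in polynomial time networks of depth $3$, each with one neuron in the second hidden layer, realizing
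\[
g=\sum_yB_y\qquad\text{and}\qquad h=\sum_{y\text{ satisfies }\varphi}B_y .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{app:three}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Let $\pi$ be one of the exchanges in Lemma~\ref{lem:three}. It preserves both $g$ and the norm. Hence $f\mapsto L_g(f\circ\pi)$ has the two properties that characterize $L_g$, and it equals $L_g$. It follows that $L_g(B_y)$ does not depend on $y$. These $2^n$ values sum to $\|g\|$, so
\[
\#\varphi=2^n\,L_g(h)/\|g\| .
\]
Polynomial range bounds $\|h\|$, $\|g\|$ and $1/\|g\|$ by $2^{\poly(|\varphi|)}$. By \eqref{eq:deriv}, polynomially many digits of $\|g\|$ and $\|g+th\|$, for a suitable $t=2^{-\poly(|\varphi|)}$, determine $\#\varphi$ to error $1/4$. Both networks have the stated architecture, and counting satisfying assignments of a CNF formula is $\sP$-complete \cite{Val}. The norm for depth $2$ is given in Section~\ref{app:easy}.
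\end{proof}

\begin{corollary}
Unless the polynomial hierarchy collapses, no norm satisfying the hypotheses of Proposition~\ref{prop:sym} can be computed at depth $3$ in polynomial time, even with an oracle from that hierarchy.
\end{corollary}
\begin{proof}
An algorithm with a $\Sigma_j^p$ oracle would give $\mathsf{PH}\subseteq\cP^{\sP}\subseteq\cP^{\Sigma_j^p}$, where the first inclusion is Toda's theorem \cite{Tod}.
\end{proof}

The networks of Lemmas~\ref{lem:circuit} and~\ref{lem:three} vanish outside the unit cube. The lower bounds of this section therefore also apply to norms of functions on $\mathbb R^d$, such as the weighted $L_2$ and Sobolev norms of \cite{RBB} with a standard Gaussian weight.

\section{Rearrangement-invariant norms of shallow networks}\label{sec:ri}

Many penalties depend only on the distribution of $|f|$. Examples include the $L_q$, Orlicz and Lorentz norms, and the mean of $|f|$ over its largest $5\%$ of values. Several of these are not smooth.

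\begin{definition}[Rearrangement-invariant norm]
A function norm is \emph{rearrangement-invariant} if it extends to norms on the spaces $L_\infty([0,1]^d)$ such that $\|u\|\le\|v\|$ whenever $\vol\{|u|>r\}\le\vol\{|v|>r\}$ for all $r\ge0$. Here $u$ and $v$ may have different numbers of inputs.
\end{definition}

\begin{proposition}\label{prop:ri}
Fix a rearrangement-invariant norm, and consider the networks
\[
f(x)=c_1\sigma(w_1\cdot x+b_1)+c_2\sigma(w_2\cdot x+b_2),
\]
with the dimension part of the input. If the norm is not a constant multiple of the supremum norm, then it is $\sP$-hard on these networks. The supremum norm is computable on them in polynomial time. With only one summand, some rearrangement-invariant norm that is not a multiple of the supremum norm is computable in polynomial time.
\end{proposition}

Two neurons approximate the indicator of a halfspace, whose norm is a monotone function of its volume. This function is unknown and may be constant on many intervals. The reduction uses the oracle to find an exponentially short interval on which it increases, and then moves a hard volume comparison into that interval. The proof is in Sections~\ref{app:ri} and~\ref{app:easy}.

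\begin{corollary}
Every rearrangement-invariant norm is $\NP$-hard at depth $2$.
\end{corollary}
\begin{proof}
Only multiples of the supremum norm remain, and this case is well known. For a graph with edge set $E$, the convex function $\sum_{ij\in E}|x_i-x_j|$ attains its maximum at a vertex of the cube. That maximum is the size of a largest cut.
\end{proof}

\section{Discussion and Conclusions}

The definiteness of a norm forces it to solve satisfiability. We have shown that a polynomial-time algorithm for a norm that is also smooth can be made to count. Thus an efficiently computable norm on ReLU networks exists exactly when $\cP=\NP$, and an efficiently computable Hilbert norm exists exactly when $\FP=\sP$. Invariance brings the counting lower bound down to three layers or to two neurons, and both thresholds are sharp.

These results concern exact or high-precision computation, and do not conflict with the sampling estimators of \cite{RBB}. They also do not address norms of doubly exponential range returned in floating-point form. Proposition~\ref{prop:main} uses the code of the assumed algorithm and networks of unbounded depth, so it is not an oracle reduction. We leave open whether it holds at a fixed depth without symmetry.

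\clearpage
\appendix
\noindent{\Large\bfseries Supplementary Material\par}
\medskip
\noindent\emph{Section~\ref{app:constr} proves the three lemmas used for smooth norms. Section~\ref{app:ri} gives the reduction for rearrangement-invariant norms. Section~\ref{app:alg} contains the algorithms that show the results to be sharp.}

\section{Constructions for smooth norms}\label{app:constr}

We use the identities $|t|=\sigma(t)+\sigma(-t)$ and $\min(u,v)=u-\sigma(u-v)$. A value is carried through a layer as $\sigma(t)-\sigma(-t)$.

\subsection{Proof of Lemma~\ref{lem:circuit}}

Let $\Lambda(x)=\sigma(1-|2x-1|)$. Its $(N+1)$-fold iterate equals $1-2|Mx-j-\frac12|$ on $[j/M,(j+1)/M]$ for $0\le j<M$, and vanishes outside $[0,1]$. Therefore
\[
\Theta:=\sigma\bigl(2\Lambda^{\circ(N+1)}-1\bigr)=\sum_yb_y .
\]
To extract the digits of $x$, set $r_0=x$ and, for $1\le i\le N$,
\[
\xi_i=\min\bigl(1,\sigma(4M(r_{i-1}-\tfrac12))\bigr),\qquad r_i=2r_{i-1}-\xi_i .
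\]
A point $x$ in the support of $b_y$ is at distance at least $1/(4M)$ from every multiple of $1/M$. By induction, $r_{i-1}$ is the fractional part of $2^{i-1}x$, its distance from $1/2$ is at least $1/(4M)$, and $\xi_i=y_i$.

Simulate the circuit on $\xi$, using $1-u$ for negation and $\sigma(u+v-1)$ for conjunction. Each output $\zeta_l$ lies in $[0,1]$ for all $x$, and equals the $l$th output bit $z_l(y)$ on the support of $b_y$. Since $0\le\Theta\le1$, we have $\min(\zeta_l,\Theta)=\sum_yz_l(y)b_y$ everywhere. In two's complement notation, $c(y)$ is a fixed linear combination of the bits $z_l(y)$. The output layer takes this same combination. \qed

\subsection{Proof of Lemma~\ref{lem:walsh}}

We first bound the von Neumann--Jordan constant of the norm away from $2$ (compare \cite{TK}). Choose $\tau\in(0,1]$ with $K_1\tau^\alpha\le1$. Suppose that $\|f\|=1$ and $\|h\|=r\le1$. The triangle inequality and \eqref{eq:smooth} give
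\[
\|f+h\|+\|f-h\|\le\|f+\tau h\|+\|f-\tau h\|+2(1-\tau)r\le2+(2-\tau)r .
\]
Each term on the left is at most $1+r$. Using $r\le(1+r^2)/2$, we obtain
\[
\|f+h\|^2+\|f-h\|^2\le2+(4-\tau)r+(2-\tau)r^2\le(4-\tau/2)\bigl(\|f\|^2+\|h\|^2\bigr).
\]
By homogeneity and symmetry, the inequality between the outer terms holds for all $f$ and $h$. Taking $f=u+v$ and $h=u-v$ yields
\begin{equation}\label{eq:two}
\frac{\|u+v\|^2+\|u-v\|^2}2\ge\gamma\,\frac{\|u\|^2+\|v\|^2}2,\qquad\gamma=\frac8{8-\tau}>1 .
\end{equation}
Now use induction on $N$, the case $N=0$ being trivial. Write $a=(a',a_N)$ and split the sum according to $y_N$, so that it takes the form $U_{a'}+(-1)^{a_N}V_{a'}$. Apply \eqref{eq:two} to the average over $a_N$. Then apply the induction hypothesis to $\E_{a'}\|U_{a'}\|^2$ and to $\E_{a'}\|V_{a'}\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}

Put $z_i=2(x_{2i-1}-x_{2i})$ and $\bar z_i=2(x_{2i-1}+x_{2i}-1)$, and define
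\[
B_y(x)=\sigma\Bigl(\tfrac12-\sum_i\bigl(|z_i-y_i|+|\bar z_i|\bigr)\Bigr).
\]
The supports are disjoint. On each of them $|z_i|+|\bar z_i|\le3/2$, so they lie in $[1/8,7/8]^{2n}$. Exchanging $x_{2i-1}$ and $x_{2i}$ changes the sign of $z_i$ and preserves $\bar z_i$, which proves (i).

Let $D=\sum_i\bigl(\bigl||z_i|-1\bigr|+|\bar z_i|\bigr)$. One hidden layer computes $D$, because $\bigl||t|-1\bigr|=|t-1|+|t+1|-|t|-1$. Moreover, $D$ is the minimum over $y$ of the sum in the definition of $B_y$. Hence $g=\sigma(\frac12-D)$.

Interpret $+1$ as true. We may assume that no clause repeats a variable. For a clause $C$ with $|C|$ literals, let $\ell_C(z)$ be the sum of $z_i$ over its positive literals and of $-z_i$ over its negative literals. Put
\[
P_C=\sigma\bigl(1-|C|-\ell_C(z)\bigr).
\]
If $y$ violates $C$, then $\ell_C(y)=-|C|$. Otherwise $\ell_C(y)\ge2-|C|$. On the support of $B_y$ we have $|\ell_C(z)-\ell_C(y)|\le1/2$. Thus, on this support, $P_C\ge1/2$ in the first case and $P_C=0$ in the second. Outside all the supports, $D\ge1/2$. It follows that
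\[
h=\sigma\Bigl(\tfrac12-D-\sum_CP_C\Bigr),
\]
which proves (ii). \qed

\section{Proof of the hardness in Proposition~\ref{prop:ri}}\label{app:ri}

We reduce from the following problem, which is $\sP$-hard by \cite{DF}: given positive integers $a_1,\dots,a_n,b$, compute $\vol\{u\in[0,1]^n:a\cdot u\le b\}$.

\subsection{Definitions}

Let $\psi(t)$ be the norm of the indicator of a set of volume $t$. This is the fundamental function of the norm. The next lemma is classical \cite[Chapter 2]{BS}.

\begin{lemma}\label{lem:fund}
For $0<t\le t'\le1$ we have $(t/t')\psi(t')\le\psi(t)\le\psi(t')$. In particular, $\psi$ is continuous on $(0,1]$. If it is constant there, then the norm equals $\psi(1)\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Monotonicity follows from the definition. If $t/t'=j/m$, divide a set of volume $t'$ into $m$ equal parts, arranged cyclically. The indicators of the $m$ unions of $j$ consecutive parts add up to $j$ times the indicator of the set. Hence $j\psi(t')\le m\psi(t)$. Approximation from below and monotonicity handle irrational ratios. For the last claim, let $r$ increase to $\|u\|_\infty$ in
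\[
r\,\psi(\vol\{|u|>r\})\le\|u\|\le\psi(1)\|u\|_\infty .\qedhere
\]
\end{proof}

The last display, the bound $\psi(t)\ge t\psi(1)$ and the estimates of Section~\ref{app:upper} also show that the norm has polynomial range.

Suppose that the norm is not a multiple of the supremum norm. By continuity, $\psi$ is nonconstant on $(0,\frac12)$ or on $(\frac12,1)$. In the first case put $\Psi(t)=\psi(t)$, and otherwise put $\Psi(t)=-\psi(1-t)$. Then $\Psi$ is nondecreasing on $(0,1)$. We fix rational constants, depending only on the norm, such that
\[
0<t_0<t_1<\tfrac12,\qquad 0<\Delta\le\Psi(t_1)-\Psi(t_0),\qquad 0<\beta\le\tfrac14,\qquad t_1(1+\beta)\le\tfrac12-\beta .
\]

\subsection{The reduction}

\paragraph{Step 1: evaluating $\Psi$ at a volume.}
Let $\ell$ be a rational affine function in which the input $x_0$ has coefficient $\pm1$. Suppose that $V=\vol\{\ell>0\}$ lies in $[t_0/4,3/4]$. The network
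\[
R=\bigl(\sigma(\ell)-\sigma(\ell-\varepsilon)\bigr)/\varepsilon
\]
lies between the indicators of $\{\ell\ge\varepsilon\}$ and $\{\ell>0\}$. These sets differ in volume by at most $\varepsilon$. For $0<\varepsilon<V$, Lemma~\ref{lem:fund} gives
\[
(1-\varepsilon/V)\,\psi(V)\le\|R\|\le\psi(V).
\]
Replacing $\ell$ by $-\ell$ approximates $\psi(1-V)$ instead. One oracle call therefore gives $\Psi(V)$ to absolute error $2^{-k}$. In particular, taking $\ell=t-x_0$ evaluates $\Psi$ at any rational $t\in[t_0,t_1]$.

\paragraph{Step 2: locating an increase.}
Given $m$, put $e=2^{-m}(t_1-t_0)$. We find in time polynomial in $m$ an interval $[t,t+e]\subseteq[t_0,t_1]$ with
\begin{equation}\label{eq:increase}
\Psi(t+e)-\Psi(t)\ge3^{-m}\Delta .
\end{equation}
Start from $[t_0,t_1]$ and bisect $m$ times. Each time, evaluate $\Psi$ at the endpoints and the midpoint to error $3^{-m}\Delta/12$, and keep a half with the larger estimated increment. If the current increment is $I\ge3^{-m}\Delta$, the retained half has increment at least $(I-3^{-m}\Delta/3)/2\ge I/3$. Induction gives \eqref{eq:increase}.

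\paragraph{Step 3: computing a mean.}
Let $W=x_1+Y$, where $Y$ is a rational affine function of inputs other than $x_0,x_1$, with $|Y|\le\beta$ on the cube. For uniform inputs, the mean $\mu=\E\,\sigma(W)$ lies in $[\frac12-\beta,\frac12+\beta]$. For a rational $\theta$ in the same interval, put
\[
\kappa=t/\theta,\qquad\ell=\kappa W-x_0 .
\]
The choice of $\beta$ ensures that $t_0\le\kappa\le1$ and $\kappa W\le1$. Integrating first over $x_0$ shows that $V=\vol\{\ell>0\}=\kappa\mu$, which lies in $[t_0/4,3/4]$. By monotonicity and \eqref{eq:increase},
\[
\mu\le\theta\ \Longrightarrow\ \Psi(V)\le\Psi(t),
\qquad
\mu\ge\theta+e/t_0\ \Longrightarrow\ \Psi(V)\ge\Psi(t)+3^{-m}\Delta .
\]
Use Step 1 to estimate $\Psi(V)-\Psi(t)$ to error $3^{-m}\Delta/3$. Comparing the estimate with $3^{-m}\Delta/2$ certifies either $\mu>\theta$ or $\mu<\theta+e/t_0$. After $m$ rounds of binary search on $\theta$, we know $\mu$ to error $2^{-m}+e/t_0=O(2^{-m})$.

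\paragraph{Step 4: recovering the volume.}
Let $U$ be uniform on $[0,1]^n$. For rational $r$, apply Step 3 to $Y=\lambda(r-a\cdot U)$, where $\lambda=\beta/(|r|+\sum_ia_i)$. For $v\ge-1$ we have $\int_0^1\sigma(x+v)\,dx=\frac12+v+\frac12\sigma(-v)^2$. Consequently,
\[
\mu=\tfrac12+\lambda\Bigl(r-\tfrac12\sum_ia_i\Bigr)+\tfrac12\lambda^2J(r),
\qquad J(r):=\E\,\sigma(a\cdot U-r)^2 .
\]
So we can compute $J(r)$ to any polynomial number of digits. Now $J''=2G$, where $G(r)=\Pr(a\cdot U>r)$. The function $G$ is $1$-Lipschitz because $a_1\ge1$. Thus, for $\delta>0$,
\[
\Bigl|\frac{J(b+\delta)-2J(b)+J(b-\delta)}{2\delta^2}-G(b)\Bigr|\le\delta .
\]
Finally, inclusion--exclusion gives
\[
1-G(b)=\frac1{Z}\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\,\sigma\Bigl(b-\sum_{i\in I}a_i\Bigr)^n,
\qquad Z=n!\prod_ia_i .
\]
The required volume is therefore a multiple of $1/Z$, and $Z$ has polynomially many bits. Take $\delta=1/(8Z)$ and compute the three values of $J$ to error $\delta^3$. The total error is at most $3\delta<1/(2Z)$, so rounding recovers the volume exactly. Every oracle call was made on a network of the form $R$. \qed

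\section{Upper bounds and polynomial-time computable norms}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Consider a network of size $s$. The cube is covered by the closed polytopes associated with its activation patterns. These polytopes, and the affine restrictions of $f$ to them, have rational descriptions of length $\poly(s)$. The maximum of $|f|$ is attained at a vertex of one of them. Hence there is $p=\poly(s)$ such that $\|f\|_\infty\le2^p$, the function $f$ is $2^p$-Lipschitz for the maximum metric, and $\|f\|_\infty\ge2^{-p}$ unless $f=0$. A nonzero $f$ thus satisfies $|f|\ge2^{-p-1}$ on a box of side $2^{-2p-1}$ inside the cube. This proves polynomial range for both norms, so it suffices to approximate them in absolute error.

Use the grid $\{0,2^{-m},\dots,1-2^{-m}\}^d$. The maximum of $|f|$ and the mean of $f^2$ over the grid approximate $\|f\|_\infty$ and $\|f\|_2^2$ to error $2^{2p+1-m}$. Let $Q$ be $2^m$ times the product of the denominators of all parameters. On the grid, $Qf$ is an integer computable in polynomial time. The maximum of $|Qf|$ is found by binary search with an $\NP$ oracle, and the sum of $(Qf)^2$ is a $\sP$ function. \qed

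\subsection{Easy cases in Propositions~\ref{prop:sym} and~\ref{prop:ri}}\label{app:easy}

\paragraph{A symmetric Hilbert norm at depth two.}
The idea of defining an inner product through normalized hidden units appears in the supplement of \cite{RBB}. We use a version that accounts for biases and for the relation $\sigma(t)-\sigma(-t)=t$.

For each hyperplane $H=\{w\cdot x+b=0\}$ meeting the open cube, let $\delta_H(x)=|w\cdot x+b|/\|w\|_1$. The functions $1,x_1,\dots,x_d$ and $\delta_H$ are linearly independent. Indeed, in a finite combination, only $\delta_H$ fails to be differentiable at a generic point of $H$. Extend this family to a basis of $\F_d$ and declare the basis orthonormal. Averaging the resulting inner product over input permutations gives a symmetric Hilbert norm. Input permutations permute the original family, so that family remains orthonormal.

A network of depth two is expanded in this family in polynomial time. Use $\sigma(t)=(t+|t|)/2$, merge equal hyperplanes, and absorb the units that are affine on the cube. The squared norm is then the sum of the squares of polynomially many rational coefficients.

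\paragraph{The supremum norm with two neurons.}
There are at most four activation patterns. On each, the maximum and the minimum of $f$ are found by linear programming.

\paragraph{A single neuron.}
Consider the rearrangement-invariant norm
\[
\|f\|=\max\bigl(\|f\|_\infty,\tfrac65\|f\|_2\bigr).
\]
Its values on the functions $1$ and $x_1$ are $6/5$ and $1$, so it is not a multiple of the supremum norm. Let $f=c\,\sigma(\ell)$ with $\ell$ affine. If $\ell$ does not change sign on the cube, then $f$ is affine there, and both $\|f\|_\infty$ and $\|f\|_2^2$ have explicit rational formulas.

Otherwise $\min\ell<0<\max\ell$. The distribution of $\ell$ is symmetric about $(\min\ell+\max\ell)/2$, which is less than $\frac12\max\ell$. Thus $|f|\le\frac12\|f\|_\infty$ on at least half of the cube, and $\|f\|_2^2\le\frac58\|f\|_\infty^2$. Since $\frac{36}{25}\cdot\frac58<1$, we obtain $\|f\|=|c|\max\ell$, which is computable in polynomial time. \qed

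\end{document}
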